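\documentclass{scrartcl}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\NE}{\mathcal{NE}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{From Equilibria to Influence Games:\\ Exact Recovery and Its Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when one can efficiently find a linear influence game whose pure-strategy Nash equilibria (PSNE) are exactly those of an unknown game. Turning given joint actions into equilibria is a linear program. The difficulty is to create no others. We prove that \emph{every} set of $N$ joint actions of $n$ players, of rank $r$ with $N+r\le n$, is exactly the PSNE set of a linear influence game that can be computed in polynomial time. This covers every set of at most $n/2$ joint actions. As a consequence, any two-action game with at most $n/2$ equilibria can be recovered up to its PSNE set, in polynomial time and from an optimal number of noisy observations, with no condition on its graph or payoffs. The maximum likelihood game can also be computed in polynomial time from any $n/2$ observations. The threshold is sharp: for every $\varepsilon>0$, recovery is NP-hard when $N+r\le n+n^{\varepsilon}$. For games with bounded in-degree and strictly positive equilibrium payoffs, it is NP-hard when $N\le n^{1+\varepsilon}$.
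\end{abstract}

\section{Introduction and Related Work}
\label{sec:intro}

An analyst who models a legislature, a court or a market as a game usually takes its Nash equilibria to be the outcomes that can persist. Graphical games \cite{kearns} make such models compact enough for large populations. In a \emph{linear influence game} (LIG), each player responds to a weighted vote of the others. Irfan and Ortiz \cite{irfan} used LIGs to find small groups of senators whose votes leave only one equilibrium available to everyone else. A conclusion of this kind depends as much on the joint actions that are not equilibria as on those that are.

Payoffs are rarely observed, so Honorio and Ortiz \cite{ho} posed the problem of fitting an LIG to observed joint actions in polynomial time. Their likelihood rewards a game for having the data among its equilibria, and also for having few equilibria overall. Because counting equilibria is \#P-complete \cite{irfan}, they optimized a convex surrogate for the first requirement. Honorio \cite{honorio} studied the sample complexity of the exact maximum likelihood estimator, leaving running time aside.

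Ghoshal and Honorio \cite{gh16} set the goal of \emph{exact recovery}: compute an LIG with the same PSNE set as the true game. They stated that $\ell_1$-regularized logistic regression achieves this with $O(\mathrm{poly}(k)\log n)$ samples for in-degree $k$, under conditions whose main part is that equilibrium payoffs are strictly positive. They later extended the analysis to other observation models \cite{gh17}. The proof in \cite{gh16} ends by checking that each true equilibrium is an equilibrium of the learned game. It does not show that the learned game has no further, \emph{spurious}, equilibria.

This paper is about that second inclusion. The problem remains even if the true equilibria are handed to us as a list, since an LIG has only one threshold rule per player with which to reject exponentially many joint actions. We show that the answer is governed by the number of equilibria per player.
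\begin{itemize}
\item Every set of $N$ joint actions of rank $r$, with $N+r\le n$, is the PSNE set of an efficiently computable LIG (Theorem \ref{thm:main}). Asynchronous best-response dynamics in this game have no other attractors.
\item Exact recovery in this range takes polynomial time and $\Theta((N/q)\log N)$ samples, where $q$ is the signal level (Theorem \ref{thm:recovery}).
\item Just beyond this range the first statement is false and exact recovery is NP-hard (Theorem \ref{thm:hard}). In particular, bounded in-degree and strictly positive payoffs do not suffice for efficient exact recovery unless $\mathrm{NP}=\mathrm{RP}$.
\item Maximum likelihood over LIGs is solvable in polynomial time for $n/2$ observations and is NP-hard for $n+n^\varepsilon$ observations (Corollary \ref{cor:mle}).
\end{itemize}

The equilibria of an LIG are the fixed points of a Hopfield network \cite{hopfield} with possibly asymmetric weights, where spurious fixed points are an old concern. Spectral rules stabilize linearly many prescribed patterns \cite{pgd,vp}, and synthesis methods such as \cite{lmp} try to keep the spurious ones few. Neither excludes them. The idea that asymmetric or antisymmetric couplings suppress spurious states comes from statistical physics \cite{parisi,treves}. Destroying unwanted equilibria with a subgame that has none is also familiar from implementation theory \cite{maskin}, where the designer may add actions. Here we may add neither actions nor players. This also separates our problem from learning a CNF formula from its solutions \cite{feng}, where the learner can keep every clause consistent with the data. Our hardness proof builds on Jeroslow's parity example \cite{jeroslow}, the hiding sets of Kaibel and Weltge \cite{kw}, and the link between inequalities and graph covers due to Chv\'atal and Hammer \cite{ch}.

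Section \ref{sec:prelim} fixes notation and Section \ref{sec:problem} states the learning problem. Section \ref{sec:results} gives the method, its guarantees and the matching hardness result. Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Linear Influence Games}

There are $n$ players, and the set of joint actions is $\A=\{-1,+1\}^n$. An LIG $\GG=(\mathbf W,\mathbf b)$ gives player $i$ the \emph{influence function}
\[
h_i(\x)=\sum_{j\ne i}W_{ij}x_j-b_i
\]
and the payoff $x_ih_i(\x)$. Thus $h_i$ may be any affine function that does not involve $x_i$. The \emph{in-degree} of $i$ is the number of nonzero weights in $h_i$. Player $i$ is \emph{dissatisfied} at $\x$ if $x_ih_i(\x)<0$. The PSNE set $\NE(\GG)$ consists of the joint actions at which nobody is dissatisfied. An equilibrium is \emph{strict} if all payoffs at it are positive.

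An \emph{improvement path} is a sequence of joint actions in which one dissatisfied player switches at each step. A game is \emph{weakly acyclic} \cite{young} if some improvement path leads from each joint action to an equilibrium. In such a game, if uniformly chosen players revise their actions one at a time, play reaches an equilibrium almost surely.

The \emph{rank} of $S\subseteq\A$ is the dimension of its linear span, so it is at most $|S|$. We call $S$ \emph{separable} if for each $i$ there is an affine function $e_i$, not involving $x_i$, with $s_ie_i(\s)\ge1$ for all $\s\in S$. Equivalently, all members of $S$ are strict equilibria of some LIG. Linear programming decides separability and finds the $e_i$.

\subsection{List Sets}

A \emph{subcube} is obtained from $\A$ by fixing some coordinates. A \emph{list set} is obtained from $\emptyset$ or $\A$ by a sequence of unions and intersections with sets of the form $\{x_l=\sigma\}$. These are the sets computed by decision lists of single literals, and it is well known that they are linear threshold sets. We need the following form of this fact.

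Every list set equals $\{g<0\}$ for an affine function $g$ that has integer coefficients, has no zero on $\A$, and involves only the coordinates used in the list. To see this, start from $g=1$ or $g=-1$. Write $\|g\|_1$ for the sum of the absolute values of all coefficients. If $B=\{g<0\}$ and $M=\|g\|_1+1$, then
\[
B\cap\{x_l=\sigma\}=\{g+M(1-\sigma x_l)<0\},\qquad
B\cup\{x_l=\sigma\}=\{g-M(1+\sigma x_l)<0\}.
\]
The bit length of the coefficients grows linearly with the number of operations.

\section{Problem Formulation}
\label{sec:problem}

An unknown game on $\A$ has PSNE set $\NE^*$, of size $N\ge1$ and rank $r$. Its payoffs need not be linear. As in \cite{ho,gh16}, we observe $m$ independent joint actions drawn from
\begin{equation}
\label{eq:model}
p(\x)=\begin{cases} q/N & \text{if }\x\in\NE^*,\\ (1-q)/(2^n-N)&\text{otherwise.}\end{cases}
\end{equation}
The signal level $q\in[N/2^n,1]$ is unknown. \emph{Exact recovery} means computing an LIG $\widehat\GG$, with rational parameters, such that $\NE(\widehat\GG)=\NE^*$. The \emph{maximum likelihood problem} is to find an LIG with $0<|\NE(\GG)|<2^n$, and a signal level, that maximize the probability of a given data set under \eqref{eq:model}. Neither problem restricts the in-degree of the output.

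\section{Method and Results}
\label{sec:results}

The method has two steps. First, let $S$ be the set of joint actions that occur at least twice in the data. Second, build an LIG whose PSNE set is exactly $S$.

For the second step we find two vectors $\uu,\cc$ orthogonal to $S$, and give each player $i$ in the support of $\uu$ an influence function
\begin{equation}
\label{eq:h}
h_i(\x)=f_i(\x)+\lambda\zeta_i(\x),\qquad \zeta_i(\x)=u_i\,(\cc^T\x)-c_i\,(\uu^T\x).
\end{equation}
The terms $\zeta_i$ form a zero-sum game that vanishes on $S$. For large $\lambda$ it destroys every equilibrium outside the subspace $\uu^T\x=\cc^T\x=0$. Inside that subspace, the action of player $i$ is a linear function of the other actions. So $f_i$ can in effect depend on $x_i$, and the player no longer needs its threshold rule to predict its own action. It can use the rule to veto a region of unwanted joint actions instead. A decision tree supplies few enough regions for the players available.

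\subsection{Assumptions}

We make one assumption about the true game.

\begin{assumption}
\label{ass:main}
The size and the rank of the PSNE set satisfy $N+r\le n$.
\end{assumption}

Since $r\le N$, it holds whenever $N\le n/2$. It allows ties, arbitrary in-degrees and nonlinear payoffs.

For example, consider the random games in the experiments of \cite{gh16}. For a fixed odd $k$, each player puts weight $-1$ on $k$ random others and has no bias. Let $\mu_j$ be the probability that a random $k$-subset of $n-1$ players, $j$ of whom play $+1$, has a majority of $+1$. The two unanimous joint actions are not equilibria. One with $0<j<n$ entries equal to $+1$ is an equilibrium with probability $\mu_{n-j}^{\,j}\mu_j^{\,n-j}\le(\mu_{n-j}\mu_j)^{n/2}$, because $\mu$ is nondecreasing. Moreover
\[
\mu_{n-j}+\mu_j=1-\mu_{j-1}+\mu_j\le1+k/(n-1).
\]
Hence $\mathbb E N\le(1+k/(n-1))^n\le e^{2k}$, and $N>n/2$ has probability $O(1/n)$.

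\subsection{Theoretical Guarantees}

We first construct the vetoes, then add the zero-sum term, and then assemble the game. In Lemmas \ref{lem:relations}--\ref{lem:paths}, $S\subseteq\A$ is an arbitrary set of size $N\ge2$ and rank $r$, and $T$ is an arbitrary set of $N+r$ players. All constructions take polynomial time.

\subsubsection{Assigning Vetoes to Players}

The first lemma provides the two linear relations.

\begin{lemma}
\label{lem:relations}
There are nonzero integer vectors $\uu,\cc$ orthogonal to $S$ such that, with $F=\supp\uu$,
\[
\supp\cc\subseteq F\subseteq T\qquad\text{and}\qquad|F\setminus\supp\cc|\ge N-1.
\]
In particular, $\uu$ and $\cc$ are linearly independent.
\end{lemma}

\begin{proof}
The vectors supported in $T$ and orthogonal to $S$ form a space $\mathcal K$ of dimension at least $|T|-r=N$. Compute an integer basis $\mathbf k_0,\mathbf k_1,\dots$ of $\mathcal K$, and let $F$ be the union of their supports. Each coordinate in $F$ of $\sum_j\tau^j\mathbf k_j$ is a nonzero polynomial in $\tau$ of degree less than $n$. So some $\tau\in\{1,\dots,n^2\}$ gives a vector $\uu$ with support $F$.

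We have $|F|\ge\dim\mathcal K\ge N$. Choose $N-1$ coordinates in $F$. By dimension counting, some nonzero integer vector $\cc\in\mathcal K$ vanishes on them. Independence follows because $N-1\ge1$.
\end{proof}

A player will be able to veto any list set on which its own action is constant. The next lemma covers the unwanted part of a subcube by such sets, using one player for each point of $S$ in it. It matters that the players can be prescribed in advance.

\begin{lemma}
\label{lem:cover}
Let $R$ be a subcube on which $x_j$ is constant. Let $J$ be any set of $\max\{|S\cap R|-1,0\}$ players other than $j$. Then $R\setminus S$ is a union of list sets $B_i$, $i\in J\cup\{j\}$, such that $x_i$ is constant on $B_i$.
\end{lemma}

\begin{proof}
We use induction on $|S\cap R|$. If $S\cap R=\emptyset$, take $B_j=R$. If $S\cap R=\{\s\}$, take $B_j=R\cap\bigcup_l\{x_l=-s_l\}$. Otherwise pick $i\in J$ and distinguish two cases.
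\begin{enumerate}[(1)]
\item If $x_i$ takes both values on $S\cap R$, put $R'=R$ and $l=i$.
\item If $x_i=\sigma$ throughout $S\cap R$, put $R'=R\cap\{x_i=\sigma\}$, and let $l$ be any coordinate that takes both values on $S\cap R$.
\end{enumerate}
Let $R^\pm=R'\cap\{x_l=\pm1\}$. In both cases these subcubes split $S\cap R$ into two nonempty parts, and both $x_i$ and $x_j$ are constant on each of them. The set $J\setminus\{i\}$ has $|S\cap R|-2$ elements, so it splits into sets $J^\pm$ of sizes $|S\cap R^\pm|-1$.

Apply the induction hypothesis to $(R^+,j,J^+)$ and to $(R^-,i,J^-)$. The resulting sets have union $R'\setminus S$, which settles case (1). In case (2), replace $B_j$ by $(B_j\cup\{x_i=-\sigma\})\cap R$. This is a list set on which $x_j$ is constant. It adds exactly $R\setminus R'$, which contains no point of $S$.
\end{proof}

The recursion has depth less than $N$, so each list uses $O(nN)$ operations. We now turn the lists into influence functions that are correct on the subspace.

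\begin{lemma}
\label{lem:veto}
There are affine functions $f_i$, $i\in F$, with $f_i$ not involving $x_i$, such that the following holds for every $\x\in\A$ with $\uu^T\x=\cc^T\x=0$. If $\x\in S$, then $x_if_i(\x)\ge1$ for all $i\in F$. If $\x\notin S$, then $x_if_i(\x)\le-1$ for some $i\in F$.
\end{lemma}

\begin{proof}
For $j\in\supp\cc$, define the subcube
\[
R_j=\{\x:\ c_jx_j<0,\ \text{and } c_lx_l>0\text{ for all } l\in\supp\cc\text{ with } l<j\}.
\]
These subcubes are disjoint, $x_j$ is constant on $R_j$, and every $\x$ with $\cc^T\x=0$ lies in one of them. In particular they cover $S$, so $\sum_j\max\{|S\cap R_j|-1,0\}\le N-1$. By Lemma \ref{lem:relations}, we can apply Lemma \ref{lem:cover} to all the $R_j$ using disjoint sets $J\subseteq F\setminus\supp\cc$. Give each unused player in $F$ the empty set.

We now have a list set $B_i=\{g_i<0\}\subseteq\{x_i=\sigma_i\}$ for each $i\in F$. These sets avoid $S$ and cover every $\x\notin S$ with $\cc^T\x=0$. Put $M_i=\|g_i\|_1+1$ and
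\[
\tilde f_i(\x)=\sigma_i\bigl(g_i(\x)-M_i(1-\sigma_ix_i)\bigr).
\]
Then $x_i\tilde f_i(\x)$ equals $g_i(\x)$ if $x_i=\sigma_i$, and equals $2M_i-g_i(\x)\ge1$ otherwise. So it is at most $-1$ on $B_i$ and at least $1$ elsewhere.

Let $\gamma_i$ be the coefficient of $x_i$ in $\tilde f_i$. Since $u_i\ne0$, we may define
\[
f_i(\x)=\tilde f_i(\x)-\frac{\gamma_i}{u_i}\,\uu^T\x .
\]
This function does not involve $x_i$, and it agrees with $\tilde f_i$ when $\uu^T\x=0$.
\end{proof}

\subsubsection{The Zero-Sum Term}

Define $h_i$ for $i\in F$ by \eqref{eq:h}, with $\lambda=1+\max_{i\in F}\|f_i\|_1$. The coefficient of $x_i$ in $\zeta_i$ is $u_ic_i-c_iu_i=0$, so $h_i$ is a valid influence function. The next lemma shows that the players in $F$ reject every joint action outside $S$ on their own.

\begin{lemma}
\label{lem:filter}
At each $\x\in S$, every player in $F$ has payoff at least $1$. At each $\x\notin S$, some player in $F$ is dissatisfied.
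\end{lemma}

\begin{proof}
If $\uu^T\x=\cc^T\x=0$, then all $\zeta_i(\x)$ vanish and Lemma \ref{lem:veto} applies. This case includes $S$. Otherwise the vector $(\cc^T\x)\uu-(\uu^T\x)\cc$, whose entries are the $\zeta_i(\x)$, is nonzero by linear independence. On the other hand,
\[
\sum_{i\in F}x_i\zeta_i(\x)=(\uu^T\x)(\cc^T\x)-(\cc^T\x)(\uu^T\x)=0 .
\]
The terms are integers, so one of them is at most $-1$. That player has payoff at most $\|f_i\|_1-\lambda<0$.
\end{proof}

A construction of this kind could merely replace spurious equilibria with cycles from which play never escapes. The following lemma rules that out.

\begin{lemma}
\label{lem:paths}
Suppose that the influence function of each player outside $F$ has the sign of $\uu^T\x$ whenever $\uu^T\x\neq0$. Then an improvement path leads from every $\x\notin S$ to every $\s\in S$.
\end{lemma}

\begin{proof}
For $i\in F$ let $\vv_i=(u_i,c_i)\ne0$, and put $\vv=\vv(\x)=\sum_{i\in F}x_i\vv_i\in\R^2$. Then $\zeta_i(\x)=\det(\vv_i,\vv)$. Call $i\in F$ \emph{pushed} if $x_i\det(\vv_i,\vv)<0$. By the proof of Lemma \ref{lem:filter}, pushed players are dissatisfied, and one exists whenever $\vv\neq0$. When a pushed player switches, $\vv$ becomes $\vv'=\vv-2x_i\vv_i$, and $\det(\vv',\vv)>0$. So $\vv'\ne0$, and the direction turns clockwise by an angle in $(0,\pi)$.

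\emph{Step 1: making $\vv$ nonzero.} If $\vv=0$, switch a dissatisfied player $i\in F$, which exists by Lemma \ref{lem:filter}. Afterwards $\vv=\pm2\vv_i\ne0$.

\emph{Step 2: the players outside $F$.} Keep switching pushed players. Only finitely many turning angles are possible, so the total rotation is unbounded. Each turn is smaller than $\pi$, so $\vv$ visits both open half-planes $\uu^T\x>0$ and $\uu^T\x<0$. During these two visits, move each player $j\notin F$ to $s_j$. Such moves do not change $\vv$.

\emph{Step 3: the players in $F$.} Let $D=\{i:x_i\ne s_i\}\subseteq F$. Since $\vv(\s)=0$, we have $\vv=2\sum_{i\in D}x_i\vv_i\ne0$. We use induction on $|D|$. If $D=\{i\}$, then $h_i(\x)=h_i(\s)$, so $i$ is dissatisfied and its switch reaches $\s$. If some $i\in D$ is pushed, switch it and apply induction.

In the remaining case, note that $\sum_{i\in D}x_i\det(\vv_i,\vv)=\tfrac12\det(\vv,\vv)=0$. No term is negative, so all terms vanish. Thus $x_i\vv_i=a_i\vv$ for $i\in D$, with $a_i\neq0$ and $\sum_{i\in D} a_i=1/2$. Some $j\in F\setminus D$ is pushed, which means $\Delta=s_j\det(\vv_j,\vv)<0$. Switch $j$.

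From now on $\vv$ denotes the vector before this switch. While only members of $D$ move, the current vector has the form $\tau\vv-2s_j\vv_j$. For a player $i\in D$ who has not yet moved,
\[
x_i\det(\vv_i,\ \tau\vv-2s_j\vv_j)=2a_i\Delta .
\]
So we can switch, one after another, all $i\in D$ with $a_i>0$, and there is at least one. If this exhausts $D$, only $j$ disagrees with $\s$, and we finish as in the base case. Otherwise $\tau=2\sum_{a_i<0}a_i<0$, and $j$ is pushed again, because
\[
-s_j\det(\vv_j,\ \tau\vv-2s_j\vv_j)=-\tau\Delta<0 .
\]
Switch $j$ back. The current vector is $\tau\vv\neq0$ and the disagreement set is smaller than $D$, so induction applies.
\end{proof}

\subsubsection{Recovering the PSNE Set}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Let $S\subseteq\{-1,+1\}^n$ be any set of size $N\ge1$ and rank $r$ with $N+r\le n$. In time polynomial in $n$ one can compute an LIG $\GG$ such that:
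\begin{enumerate}[(a)]
\item $\NE(\GG)=S$;
\item every in-degree is at most $N+2r$;
\item $\GG$ is weakly acyclic;
\item if $S$ is separable, all equilibria of $\GG$ are strict.
\end{enumerate}
\end{theorem}

\begin{proof}
If $S=\{\s\}$, take $h_i=s_i$ for all $i$. Now let $N\ge2$, and view $S$ as an $N\times n$ matrix. Choose $r$ columns that span its column space, and let $T$ be a set of $N+r$ players containing them. For each $j\notin T$ there is a linear function $\varphi_j$ of these $r$ coordinates with $\varphi_j(\s)=s_j$ on $S$. Hence the restriction $S_T\subseteq\{-1,+1\}^T$ still has size $N$ and rank $r$. Apply Lemmas \ref{lem:relations}--\ref{lem:filter} to $S_T$. This gives $\uu$, a set $F\subseteq T$, and functions $h_i$ of $\x_T$ for $i\in F$.

For $j\notin T$, put $h_j=\varphi_j$. For $j\in T\setminus F$, put
\[
h_j=e_j+(\|e_j\|_1+1)\,\uu^T\x_T ,
\]
where $e_j$ is a separating function if $S$ is separable, and $e_j=0$ otherwise. This does not involve $x_j$, since $u_j=0$. Rewriting $e_j$ in a basis of the columns other than $j$ preserves its values on $S$, so we may assume that it involves at most $r$ players. This gives (b).

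At $\s\in S$, all players outside $T\setminus F$ have payoff at least $1$. A player $j\in T\setminus F$ has payoff $s_je_j(\s)$, which is nonnegative, and at least $1$ in the separable case. Conversely, let $\x$ be an equilibrium. By Lemma \ref{lem:filter}, $\x_T=\s_T$ for some $\s\in S$. For $j\notin T$ we then have $h_j(\x)=s_j$, so $\x=\s$. This proves (a) and (d).

For (c), start anywhere. If $\x_T\notin S_T$, hold the players outside $T$ fixed and use Lemma \ref{lem:paths} to bring $\x_T$ into $S_T$. Once $\x_T=\s_T$, each $j\notin T$ with $x_j\neq s_j$ is dissatisfied, and switching these players reaches $\s$.
\end{proof}

Separability is necessary for (d) by definition. The construction also shows how little a small PSNE set reveals about who influences whom.

\begin{corollary}
\label{cor:anything}
Let $S$ be as in Theorem \ref{thm:main}, with $N\ge2$.
\begin{enumerate}[(a)]
\item Let $\GG_0$ be an LIG with $S\subseteq\NE(\GG_0)$, and let $T$ be any set of $N+r$ players. Changing only the payoffs of players in $T$ can make the PSNE set exactly $S$.
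\item There is a set $T$ of $N+r$ players such that every zero-diagonal matrix $\mathbf W'$ occurs as the matrix of weights among the players outside $T$ in some LIG with PSNE set $S$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Lemma \ref{lem:filter}, applied to $S$ itself. For (b), take $T$ and $\varphi_j$ as in the proof of Theorem \ref{thm:main}. Let $\GG_0$ have $h_i=0$ for $i\in T$, and $h_i=\varphi_i+\sum_{j\notin T}W'_{ij}(x_j-\varphi_j)$ for $i\notin T$. Then $S\subseteq\NE(\GG_0)$, and (a) applies.
\end{proof}

We return to the learning problem.

\begin{theorem}
\label{thm:recovery}
Let $\delta\in(0,1)$. Suppose that Assumption \ref{ass:main} holds and that
\[
m\ge2\Bigl\lceil\frac Nq\log\frac{4N}\delta\Bigr\rceil,\qquad m^2\le\delta\,2^{n-1}.
\]
Then, with probability at least $1-\delta$, the method returns an LIG $\widehat\GG$ with $\NE(\widehat\GG)=\NE^*$, in time polynomial in $n$ and $m$.

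Conversely, let $2\le N\le n/2$ and $m\le\min\{\frac N{2q}\log N,\ 2^{n-1}\}$. Then every estimator fails with probability more than $1/2$ on some LIG with $N$ equilibria.
\end{theorem}

\begin{proof}
Split the sample into two halves. The probability that some equilibrium is missing from one of them is at most $2N\exp(-q\lfloor m/2\rfloor/N)\le\delta/2$. The probability that some non-equilibrium occurs twice is at most $\binom m2/(2^n-N)\le\delta/2$. Outside these events $S=\NE^*$, and Theorem \ref{thm:main} applies.

For the converse, let $\NE^*$ be a uniformly random $N$-subset of $\A$. By Theorem \ref{thm:main} it is always the PSNE set of an LIG. A given equilibrium goes unobserved with probability $(1-q/N)^m\ge e^{-2qm/N}\ge1/N$. Multinomial counts are negatively associated \cite{dr}, so all equilibria are observed with probability at most $(1-1/N)^N\le1/e$.

Tell the estimator which observations are equilibria. The posterior is then uniform over the $N$-subsets consistent with this information. At least $2^{n-1}>N$ joint actions are unobserved, so if an equilibrium is among them, there are at least $2^{n-1}$ consistent sets. The success probability is therefore at most $1/e+2^{1-n}$, which is less than $1/2$ since $n\ge4$.
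\end{proof}

\begin{remark}[Sample complexity]
The number of samples needed does not depend on the number of players or on the in-degree. The upper limit on $m$ only prevents the noise from repeating itself. For fixed $\delta$ and large $n$, it is compatible with the lower limit whenever $q\ge2^{-n/3}$.
\end{remark}

\begin{remark}[Asymmetry is necessary]
With symmetric weights, Theorem \ref{thm:main} fails already for $N=7$. The equilibria are then the local maxima of the quadratic potential $\frac12\x^T\mathbf W\x-\mathbf b^T\x$. Suppose they are seven vertices of a three-dimensional subcube. Adjacent equilibria have equal potential, so all seven are global maxima. A quadratic that is constant on these seven vertices takes the same value on the eighth, which is then an equilibrium too.
\end{remark}

\subsubsection{Hardness Beyond One Equilibrium per Player}

We reduce from vertex cover in graphs of maximum degree three, which is NP-complete \cite{gjs}. Subdividing every edge twice raises the minimum cover size by exactly the number of edges \cite{poljak}, so we may also assume that there are no cycles of length three or four. Let $H$ be such a graph on $d$ vertices, and let $1\le t\le d$ be the target size. In this subsection we write the actions $-1,+1$ as $0,1$.

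Fix integers $Q\ge2$ and $\alpha,\beta\ge1$. An \emph{address} $a=(a',a'')$ consists of $\alpha+\beta$ digits in $\{0,\dots,Q-1\}$, where $a''$ denotes the last $\beta$. It is \emph{marked} if its digit sum is divisible by $Q$. There are $K=Q^{\alpha-1}$ marked addresses with $a''=0$, and $P=Q^{\alpha+\beta-1}-K$ other marked addresses.

Encode the digit $j$ by the string $1^j0^{Q-1-j}$. A pair $(a,y)$ with $y\in\{0,1\}^d$ is then a string of length $\ell=(\alpha+\beta)(Q-1)+d$. We identify $y$ with a set of vertices of $H$. Let $Z\subseteq\{0,1\}^\ell$ consist of the pairs such that:
\begin{enumerate}[(i)]
\item $y$ has at most two ones;
\item if $a''$ has two or more nonzero digits, then $y=0$;
\item if $a$ is marked, then $a''=0$ and $y$ is not an edge of $H$.
\end{enumerate}
Finally, put
\[
L=P+tK+\ell^3,\qquad n=2\ell+L+2,\qquad S_H=\{(z,z,1,\dots,1):z\in Z\}\subseteq\{0,1\}^n .
\]
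The next two lemmas show that, for large $K$, there are enough players to realize $S_H$ exactly when $H$ has a small cover.

\begin{lemma}
\label{lem:yes}
If $H$ has a vertex cover of size at most $t$, then $S_H$ is the PSNE set of an LIG with strict equilibria and in-degree at most $2(\alpha+\beta)+5$.
\end{lemma}

\begin{proof}
We first write the complement of $Z$ as a union of $L$ list sets. Each invalid encoding, and each violation of (i) or (ii), is witnessed by a subcube that fixes two or three coordinates. The witness is a pattern $01$ inside a digit, three ones in $y$, or a one in $y$ together with ones at the start of two digits of $a''$. There are at most $\ell^3$ such subcubes, and they avoid $Z$.

For a marked address $b$, let $C_b$ be the subcube that fixes the last one and the first zero of each digit of $b$, where these exist. A validly encoded pair lies in $C_b$ exactly when its address is $b$. If $b''\ne0$, we use $C_b$ itself. If $b''=0$, we use, for each vertex $v$ in the cover, the list set
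\[
C_b\cap\{y_v=1\}\cap\bigcup_{w\text{ adjacent to }v}\{y_w=1\}.
\]
These at most $P+tK$ sets avoid $Z$ and cover all remaining violations of (iii). Adding empty sets gives $B_1,\dots,B_L$, each involving at most $2(\alpha+\beta)+4$ coordinates.

Now define the game, writing $z$ for the actions of the first $\ell$ players. For $i\le\ell$, players $i$ and $\ell+i$ copy each other. The next $L$ players are monitors. Monitor $j$ prefers $0$ exactly when $z\in B_j$, or when $j>1$ and monitor $j-1$ plays $0$. Player $n-1$ copies player $n$. Player $n$ prefers $0$ exactly when the last monitor plays $0$ and player $n-1$ plays $1$. Each rule is given by a list set, and hence by an influence function with no zero on $\A$.

In an equilibrium the first two blocks agree. If $z\notin Z$, the last monitor plays $0$. The last two players then play matching pennies, so there is no equilibrium. If $z\in Z$, the unique completion to an equilibrium has all remaining players choosing $1$.
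\end{proof}

\begin{lemma}
\label{lem:no}
Suppose $K>\ell^3+4\ell+2$. From any LIG with PSNE set $S_H$, one can compute in polynomial time a vertex cover of $H$ of size at most $t$.
\end{lemma}

\begin{proof}
For a player $i$ and an action $\sigma$, let $X_{i,\sigma}$ be the set of $z\in\{0,1\}^\ell$ such that $i$ plays $\sigma$ and is dissatisfied at $(z,z,1,\dots,1)$. The union of these sets is the complement of $Z$. The number of nonempty ones is at most $4\ell+L+2<P+(t+1)K$. They have the following property:
\begin{equation}
\label{eq:swap}
z_1,z_2\in X_{i,\sigma}\ \text{ and }\ z_3,z_4\in Z\quad\Longrightarrow\quad z_1+z_2\neq z_3+z_4 .
\end{equation}
Indeed, if the sums were equal, player $i$ would play $\sigma$ at all four points. Its payoff is affine once its action is fixed. Two negative payoffs would thus have the same sum as two nonnegative ones.

Call $(b,y)$ \emph{critical} if $b$ is marked and either $b''\ne0$ and $y=0$, or $b''=0$ and $y$ is an edge. No critical point lies in $Z$.

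Take two critical points with different addresses, and exchange one digit in which they differ. This preserves their sum. Both new addresses are unmarked, and a new point with $y\ne0$ has at most one nonzero digit among its last $\beta$. So both new points lie in $Z$. By \eqref{eq:swap}, all critical points in one set $X_{i,\sigma}$ have the same address.

Next take two critical points with the same address whose edges are disjoint. At most one edge of $H$ joins these two edges, since $H$ has no cycle of length three or four. So their four endpoints can be regrouped into two non-edges, giving two points of $Z$ with the same sum. By \eqref{eq:swap}, the edges occurring in one set $X_{i,\sigma}$ intersect pairwise. As $H$ has no triangle, they have a common vertex.

At least $P$ of the sets are needed for the marked addresses with $b''\ne0$. Fewer than $(t+1)K$ remain, so the critical points of some marked address with $b''=0$ meet at most $t$ of the sets. Taking one common vertex from each gives a vertex cover. It can be found by evaluating all payoffs at all critical points.
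\end{proof}

\begin{theorem}
\label{thm:hard}
Fix $\varepsilon\in(0,1)$. Given the list of equilibria of an unknown LIG, all of them strict, it is NP-hard to compute any LIG with the same PSNE set. This holds under either of the following restrictions on the unknown game:
\begin{enumerate}[(a)]
\item $N+r\le n+n^\varepsilon$, $r\le n^\varepsilon$, and the in-degree is at most $2\log_2n+7$;
\item $N\le n^{1+\varepsilon}$, and the in-degree is $O(1/\varepsilon)$.
\end{enumerate}
Unless $\mathrm{NP}=\mathrm{RP}$, neither class admits polynomial-time exact recovery from \eqref{eq:model} with success probability $2/3$, for any fixed rational $q\in(0,1]$. Unconditionally, for infinitely many $n$ there are separable sets with $N+r\le n+n^\varepsilon$ that are not the PSNE set of any LIG.
\end{theorem}

\begin{proof}
A point of $Z$ either has an unmarked address and $y=0$, or has at most one nonzero digit in $a''$. Hence, for $d\ge2$, the set $S_H$ satisfies
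\[
N\le(Q-1)Q^{\alpha+\beta-1}+\beta Q^{\alpha+1}d^2,\qquad r\le\ell+1,\qquad n\ge P+K=Q^{\alpha+\beta-1}.
\]
We may assume that $d$ is large in terms of $\varepsilon$.

For (a), take $Q=2$, $\alpha=\lceil4\log_2d\rceil+1$ and $\beta=\lceil2\alpha/\varepsilon\rceil$. Both $r$ and $N+r-n$ are at most
\[
\beta2^{\alpha+1}d^2+\ell+1\le2^{2\alpha}\le n^\varepsilon,
\]
and $2(\alpha+\beta)+5\le2\log_2n+7$. For (b), take $Q=d$, $\alpha=5$ and $\beta=\lceil2/\varepsilon\rceil+4$. Then $N\le2d^{\beta+5}\le d^2n\le n^{1+\varepsilon}$.

In both cases $K\ge d^4$ and $\ell=O(d)$, so Lemma \ref{lem:no} applies. Also, $S_H$ can be listed in time polynomial in $d$. If $H$ has a cover of size at most $t$, then $S_H$ is a valid input by Lemma \ref{lem:yes}, and any correct output yields such a cover by Lemma \ref{lem:no}. A proposed cover can be verified, so this decides vertex cover.

Given the list $S_H$, we can simulate \eqref{eq:model} up to negligible error. A polynomial-time learner would therefore put vertex cover in RP. Finally, $S_H$ is always separable, because each coordinate is constant or has a copy. If $H$ has no cover of size at most $t$, Lemma \ref{lem:no} shows that no LIG has PSNE set $S_H$.
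\end{proof}

\begin{remark}[The threshold]
For PSNE sets of rank at most $n^\varepsilon$, exact recovery takes polynomial time when $N\le n-n^\varepsilon$ and is NP-hard when $N\le n+n^\varepsilon$. The transition is at one equilibrium per player.
\end{remark}

The same two theorems locate the difficulty of maximum likelihood estimation. Although the likelihood of a general LIG is hard to evaluate, it is easy to maximize when there are at least two players per observation.

\begin{corollary}
\label{cor:mle}
The maximum likelihood problem is solvable in polynomial time for every data set with $m\le n/2$. For each $\varepsilon>0$, it is NP-hard for data sets with $m\le n+n^\varepsilon$.
\end{corollary}

\begin{proof}
The likelihood depends on the game only through its PSNE set. Under \eqref{eq:model}, an equilibrium is at least as probable as a non-equilibrium. So among sets of size $j$, the $j$ most frequent joint actions are optimal. Let $m'$ be the number of distinct observations. A set of size $j>m'$ has likelihood at most $j^{-m}$. This is less than the value $(m')^{-m}$ attained by the observed set with $q=1$. We therefore compare $m'$ candidate sets, each with $q$ equal to the fraction of observations that it contains. Theorem \ref{thm:main} realizes the best one.

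For hardness, let the data list each point of $S_H$ once, with the parameters of Theorem \ref{thm:hard}(a). By the inequality of arithmetic and geometric means, the likelihood is at most $N^{-N}$. Equality holds exactly when $q=1$ and the PSNE set is $S_H$. If $H$ has a cover of size at most $t$, every maximizer thus has PSNE set $S_H$, and Lemma \ref{lem:no} applies.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Spurious equilibria can always be removed efficiently when the number of desired equilibria, plus their rank, is at most the number of players. Slightly beyond this point, removal can be impossible, and it is NP-hard even when it is possible. Below the threshold, exact recovery needs neither sparsity nor a payoff margin. For the same reason, a perfect fit in this range says little about the network of influences (Corollary \ref{cor:anything}). Conclusions about that network must rest on further restrictions, such as symmetry or a small bound on the in-degree.

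Several questions remain. For sets of unrestricted rank, we have not determined the exact threshold between $n/2$ and about $n$ equilibria. Our weights have polynomially many bits but may be exponentially large, and we do not know whether small weights can be found efficiently. We also give no polynomial bound on the time that random best-response dynamics take to reach an equilibrium. Finally, it would be useful to know which small sets are the PSNE sets of symmetric LIGs.

\end{document}
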